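# Ackermannian Bounds for Encoding Qualification Domains into Real Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The SQCLP scheme extends constraint logic programming with qualification values and proximity relations. It requires the qualification domain to be encoded into the constraint domain. Encodings by existential constraints over the real domain $\mathcal R$ are known for some numerical domains and their strict products. We determine how far this result extends.

Every consistent finite set of inequalities and negated inequalities between qualification expressions holds in some domain with such an encoding. For specifications of length $n$, however, the worst-case size of the smallest encoding is $\mathrm{Ack}(\Theta(n))$, where $\mathrm{Ack}$ is the Ackermann function. The lower bound allows infinite domains and arbitrary real constants. If joins may be used, it remains Ackermannian for specifications that name only two values. If the domain must also give one fixed recursive program exactly the answers implied by the specification, there is no computable bound.

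## 1 Introduction

Quantitative logic programming (van Emden 1986) attaches certainty degrees to clauses and answers. Rodríguez-Artalejo and Romero-Díaz (2008) replaced these degrees by the elements of a *qualification domain*, a lattice with an attenuation operation. Their later scheme SQCLP (Rodríguez-Artalejo and Romero-Díaz 2010, hereafter *the report*) adds a proximity relation and a constraint domain. An instance is admissible only if two constraints, $\mathsf{qVal}$ and $\mathsf{qBound}$, can describe the qualification domain. The implementation by Caballero et al. (2014) is built on these constraints. Proposition 2.2 of the report supplies them for the Booleans, for some numerical chains, and for strict products. We know of no earlier bounds on what the requirement costs for other domains.

A second line of work concerns substructural logics. Urquhart (1999) proved that a fragment of relevance logic has Ackermannian complexity. Related results were obtained for lossy counter machines by Schnoebelen (2010), for alternating and branching vector addition systems by Lazić and Schmitz (2015), and for many classes of residuated lattices by Galatos et al. (2025). These results bound the time needed to decide a question. Together with a decision procedure for the reals, results of this kind can exclude short encodings indirectly, but they do not describe the models. We use their counting techniques to force a large Boolean lattice into *every* model of an explicit specification.

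In this paper a designer states finitely many comparisons between expressions in attenuation factors and thresholds. An implementer may choose any qualification domain that satisfies them, and must encode it by existential constraints over $\mathcal R$. We prove the following.

1. Every domain with an encoding of size $s$ satisfies a two-variable law of degree $O(s^4)$ that does not follow from the axioms (Theorem 3.1).
2. There are consistent specifications of length $O(k)$ all of whose models need encodings of size $\Omega(\mathrm{Ack}(k)^{1/4})$ (Theorem 3.2). With joins, two constants and length $O(k^2)$ suffice, whereas one constant only ever needs bounded size (Proposition 3.1).
3. For large $n$, every consistent specification of length $n$ has a finite model with an encoding of size at most $\mathrm{Ack}(2n+5)$ (Theorem 3.3).
4. No computable bound exists if the model must also give a fixed three-clause program exactly the answers that it has in all models (Theorem 3.4).

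Section 2 gives the definitions and a construction of finite domains. Section 3 proves the results. Section 4 discusses their scope and some open problems.

## 2 Qualification, Encodings & Specifications

### 2.1 Qualification Domains and their Encodings

The next two definitions restate Definitions 2.10 and 2.12 of the report. Only the size measure is new.

**Definition 2.1 (Qualification domains).** A *qualification domain* $\mathcal D=\langle D,\trianglelefteq,\mathbf b,\mathbf t,\circ\rangle$ is a lattice with least element $\mathbf b$ and greatest element $\mathbf t$, together with a commutative and associative operation $\circ$ that has unit $\mathbf t$ and satisfies
$$d\circ(e\sqcap e')=(d\circ e)\sqcap(d\circ e').$$
It is *stable* if $D\setminus\{\mathbf b\}$ is closed under $\circ$. □

It follows that $\circ$ is monotonic and that $d\circ e\trianglelefteq e$. We usually write $de$ for $d\circ e$. Adjoining a new absorbing least element makes any qualification domain stable.

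The carrier of the constraint domain $\mathcal R$ consists of the ground constructor terms over the real numbers. Its primitive predicates are the graphs of $+,-,\times$ and the numerical comparisons. They are false on arguments that are not numbers. An *existential constraint* is an existentially quantified conjunction of primitive atoms and equations between terms.

**Definition 2.2 (Encodings and their size).** An *encoding* of $\mathcal D$ consists of an injection $\imath$ from $D\setminus\{\mathbf b\}$ into the carrier of $\mathcal R$ and two existential constraints such that:

1. $\mathsf{qVal}(X)$ defines the range of $\imath$.
2. For $x,y,z\neq\mathbf b$, the triple $(\imath x,\imath y,\imath z)$ satisfies $\mathsf{qBound}(X,Y,Z)$ iff $x\trianglelefteq y\circ z$.

Its *size* is the number of symbol occurrences in the two constraints, where any real number counts as one symbol. We write $\mathrm{enc}(\mathcal D)$ for the least size of an encoding, or $\infty$ if there is none. □

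A finite domain with $q$ elements has $\mathrm{enc}(\mathcal D)=O(q^3)$. To see this, code its elements by integers. Let $\mathsf{qBound}$ state that the product of $(X-a)^2+(Y-b)^2+(Z-c)^2$ over all admitted triples $(a,b,c)$ is zero, and define $\mathsf{qVal}$ similarly.

### 2.2 Specifications and their Models

**Definition 2.3 (Specifications).** *Expressions* are built from named constants, $\mathbf b$ and $\mathbf t$ by means of $\circ,\sqcap,\sqcup$. A *specification* $\Sigma$ is a finite set of *positive literals* $E\trianglelefteq F$ and *negative literals* $E\ntrianglelefteq F$. Its *length* $|\Sigma|$ is its number of symbol occurrences.

A *model* of $\Sigma$ is a qualification domain with values for the constants that make all literals true. If a model exists, $\Sigma$ is *consistent*. We define
$$\mathrm{Enc}(n)=\max_{\substack{\Sigma\text{ consistent}\\ |\Sigma|\le n}}\ \ \min_{\mathcal D\text{ model of }\Sigma}\mathrm{enc}(\mathcal D).\qquad\square$$

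Specifications can express requirements on programs. Consider clauses of the forms
$$q_{\mathbf t}\leftarrow\qquad\qquad q_{c\circ E}\xleftarrow{c}q_E\qquad\qquad q_{E\sqcap F}\leftarrow q_E,\ q_F$$
over a stable domain in which no constant $c$ denotes $\mathbf b$. The best qualification value derivable for $q_E$ is the value of $E$. Literals between such expressions therefore say how the answers of a nonrecursive propositional program are to be ranked.

Our bounds use the Ackermann functions $A_0(n)=n+1$ and $A_{i+1}(n)=A_i^{\,n+1}(1)$, where superscripts denote iteration. We put $\mathrm{Ack}(n)=A_n(n)$. These functions increase in both $i$ and $n$, and satisfy
$$A_i(n)>n,\qquad A_1(n)=n+2,\qquad A_{i+1}(n+m)=A_i^m(A_{i+1}(n)).$$

### 2.3 Domains Built from Sets of Monomials

For a finite alphabet $L$, let $\langle L\rangle$ be the set of commutative monomials over $L$, including $1$. A *downset* is a nonempty set of monomials closed under taking divisors. By Dickson's lemma, its complement has finitely many minimal elements.

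Given downsets $\Delta_1,\dots,\Delta_m$ and a nonempty $X\subseteq\langle L\rangle$, put
$$[X]=\{(w,j)\mid w\in\langle L\rangle,\ Xw\subseteq\Delta_j\}.$$
We write $[u]$ for $[\{u\}]$. This is an order-dual form of a standard construction for residuated lattices (Blok and van Alten 2002; Galatos and Jipsen 2013).

**Lemma 2.1 (Context Lemma).**

1. The sets $[X]$, ordered by inclusion, form a qualification domain $\mathcal D(\Delta_1,\dots,\Delta_m)$ in which
$$[X]\circ[Y]=[XY],\qquad [X]\sqcap[Y]=[X\cup Y],\qquad \mathbf t=[1].$$
2. $[\Delta_j]\trianglelefteq[X]$ holds iff $X\subseteq\Delta_j$.
3. The domain is finite. If the minimal monomials outside each $\Delta_j$ have degree at most $r$, it has at most $2^{m(r+1)^{|L|}}$ elements.

*Proof.*

1. We have $(w,j)\in[XY]$ iff $(yw,j)\in[X]$ for all $y\in Y$. By this and its symmetric version, $\circ$ is well defined. The family is closed under nonempty intersections, which correspond to unions of the sets $X$. Its greatest member is $[1]$, because the $\Delta_j$ are downsets. Hence it is a complete lattice. The remaining axioms are inherited from products and unions of sets.
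2. If $X\subseteq\Delta_j$, then $[\Delta_j]\subseteq[X]$. The converse follows from $(1,j)\in[\Delta_j]$.
3. Lowering to $r$ all exponents of $w$ that exceed $r$ does not affect whether $xw\in\Delta_j$. So $[X]$ is determined by its pairs $(w,j)$ with all exponents at most $r$. □

## 3 The Size of Encodings

### 3.1 A Law Imposed by Expressibility

For $n\ge1$, consider the law
$$\Lambda_n:\qquad \mathop{\Large\sqcap}_{\substack{0\le i\le 2n\\ i\ne n}}x^iy^{2n-i}\ \trianglelefteq\ x^ny^n\qquad\text{for all }x,y.$$
The law $\Lambda_1$ reads $x^2\sqcap y^2\trianglelefteq xy$. It holds in every chain, and hence in all the domains that the report builds from chains by products. We show that every encodable domain satisfies some $\Lambda_n$.

The proof uses the method of Goldberg and Jerrum (1995) for bounding Vapnik–Chervonenkis dimension. It rests on two published results.

- **Quantifier elimination** (Renegar 1992). Consider an existential formula over the real field with $O(s)$ variables and $O(s)$ atoms of degree at most two, with arbitrary real coefficients. It is equivalent to a Boolean combination of sign conditions on at most $M$ polynomials of degree at most $M$, where $M=2^{O(s^2\log s)}$.
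- **Sign counting** (Warren 1968; see Goldberg and Jerrum 1995 for zero signs). Any $q\ge1$ real polynomials of degree at most $\delta\ge1$ in $\ell$ variables realize at most $(8\mathrm e\delta q)^\ell$ sign vectors in $\{-,0,+\}^q$.

**Theorem 3.1 (Short encodings impose laws).** There is an absolute constant $\kappa>0$ with the following property. If $\mathcal D$ violates $\Lambda_n$, then its ordering contains a copy of the Boolean lattice with $n$ atoms, and
$$\mathrm{enc}(\mathcal D)\ge\kappa\, n^{1/4}.$$

*Proof.* We find the Boolean lattice, describe it by a real formula, and count sign vectors.

*The Boolean lattice.* Suppose $\Lambda_n$ fails at $x,y$, and put $d_i=x^iy^{n-i}$ for $0\le i\le n$. If $\sqcap_{j\ne i}d_j\trianglelefteq d_i$ held for some $i$, multiplying by $d_{n-i}$ and distributing would give
$$\mathop{\Large\sqcap}_{j\ne i}x^{n+j-i}y^{n-j+i}\trianglelefteq x^ny^n.$$
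All monomials on the left occur on the left of $\Lambda_n$, so this contradicts the choice of $x,y$.

For $J\subseteq\{1,\dots,n\}$ put $d_J=\sqcap_{j\in J}d_j$. We have shown that
$$d_J\trianglelefteq d_i\iff i\in J\qquad(0\le i\le n).\tag{1}$$
Thus $d_J\trianglelefteq d_{J'}$ iff $J'\subseteq J$. Taking $i=0$ shows that no $d_J$ equals $\mathbf b$.

*Removing the constructors.* Take an encoding of size $s$. For $d,e\ne\mathbf b$, we have $d\trianglelefteq e$ iff $(\imath d,\imath e,\imath\mathbf t)$ satisfies $\mathsf{qBound}$. In particular $\mathsf{qBound}$ is satisfiable, so its equations have a most general unifier $\theta$ that introduces no new variables.

Apply $\theta$ to the primitive atoms. By satisfiability, their arguments become variables or numbers. Call these variables *numeric*. A triple of ground terms satisfies $\mathsf{qBound}$ iff it matches $(X\theta,Y\theta,Z\theta)$ and the matching substitution extends to a solution of these atoms.

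Since $d\trianglelefteq d$, every code $\imath d$ matches both $X\theta$ and $Y\theta$, and $\imath\mathbf t$ matches $Z\theta$. Let $\bar a(d)$, $\bar b(d)$ and $\bar c$ list the values assigned by these three matchings. Each list has at most $s$ entries, and numeric variables receive numbers. Now $d\trianglelefteq e$ iff $\bar a(d)$, $\bar b(e)$ and $\bar c$ agree on shared variables and extend to a solution of the primitive atoms.

Entries for the other variables are only tested for equality. For the finitely many elements $d_J$, we may therefore rename these entries injectively by real numbers. We obtain an existential formula $\varphi$ over the real field, with $O(s)$ variables and $O(s)$ atoms of degree at most two, such that
$$\varphi(\bar a(d_J),\bar b(d_i))\iff i\in J\qquad(1\le i\le n).$$

*Counting.* Eliminate the quantifiers of $\varphi$, and substitute each of the $n$ lists $\bar b(d_i)$. This gives at most $nM$ polynomials of degree at most $M$ in at most $s$ variables. They have different sign vectors at the $2^n$ points $\bar a(d_J)$. Hence
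$$2^n\le(8\mathrm e\,nM^2)^s.$$
So $n=O(s\log n+s^3\log s)$, which implies $n=O(s^4)$. □

**Example 3.1 (A domain with no encodable extension).** The downsets of $\langle x,y\rangle$ form a qualification domain under reverse inclusion and the product of sets. Its elements $\{1,x\}$ and $\{1,y\}$ violate every $\Lambda_n$. So none of these laws follows from the axioms, and no domain containing this one as a subdomain has an encoding. □

The next lemma provides the violations that we will use. Say that elements $p,\alpha,\beta,\tau$ *form a corner at* $N$ if, for all $a,b\in\mathbb N$,
$$\tau\trianglelefteq p\,\alpha^a\beta^b\iff\min(a,b)\le N.$$

**Lemma 3.1 (Corner Lemma).** A domain with a corner at $N$ violates $\Lambda_{N+1}$.

*Proof.* Put $n=N+1$, and let $e$ be the left side of $\Lambda_n$ at $\alpha,\beta$. Each monomial in this meet has an exponent at most $N$. By distributivity, $\tau\trianglelefteq pe$. Since $\tau\ntrianglelefteq p\alpha^n\beta^n$, we get $e\ntrianglelefteq\alpha^n\beta^n$. □

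### 3.2 Guarded Systems and their Invariants

We now translate rewriting systems into specifications. Guards are enforced by a meet, which adapts the simulation of zero tests by branching due to Lincoln et al. (1992).

**Definition 3.1 (Guarded systems).** A *guarded system* $G$ has a finite alphabet $L$ containing $\alpha$ and $\beta$, a start monomial $u_0$, and finitely many rules. A rule $R$ has the form $u\to v$ with $u,v\in\langle L\rangle$ and carries a *guard* $\Gamma_R\subseteq L$. It allows the *steps* $uw\to vw$ for $w\in\langle\Gamma_R\rangle$.

An *invariant* is a downset of $\langle L\rangle$ that is closed under steps and contains $u_0\alpha^a$ and $u_0\beta^a$ for all $a$. □

The specification $\Sigma(G)$ has the following constants: the letters of $L$; two constants $p$ and $\tau$; a constant $z_R$ for each rule; and a constant $\omega_\Gamma$ for each guard $\Gamma$ and for $\Gamma=\{\alpha\},\{\beta\}$. Its literals are:

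- **(S1)** $\omega_\Gamma\trianglelefteq\omega_\Gamma\omega_\Gamma$, and $\omega_\Gamma\trianglelefteq c$ for each $c\in\Gamma$.
- **(S2)** $\tau\trianglelefteq z_R\,\omega_{\Gamma_R}$ and $(pu)\sqcap z_R\trianglelefteq pv$, for each rule $R:u\to v$.
- **(S3)** $\tau\trianglelefteq pu_0\,\omega_{\{\alpha\}}$ and $\tau\trianglelefteq pu_0\,\omega_{\{\beta\}}$.

The *trace* of a model is the set $\{w\in\langle L\rangle\mid\tau\trianglelefteq pw\}$.

**Lemma 3.2 (Invariant Lemma).**

1. The trace of every model of $\Sigma(G)$ is an invariant.
2. Every invariant is the trace of a finite stable model in which no constant denotes $\mathbf b$.

*Proof.*

1. The trace is closed under divisors because $de\trianglelefteq e$. By (S1), $\omega_\Gamma\trianglelefteq w$ for every $w\in\langle\Gamma\rangle$. So (S3) puts $u_0\alpha^a$ and $u_0\beta^a$ in the trace.

   Consider a step $uw\to vw$ by a rule $R$, with $\tau\trianglelefteq puw$. The first literal of (S2) gives $\tau\trianglelefteq z_Rw$. Therefore
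$$\tau\trianglelefteq puw\sqcap z_Rw=(pu\sqcap z_R)\,w\trianglelefteq pvw.$$

2. Let $I$ be an invariant. Add $p$ and the $z_R$ to the alphabet, and form the downset
$$\Delta=\langle L\rangle\ \cup\ pI\ \cup\ \bigcup_R z_R\langle\Gamma_R\rangle.$$
   In $\mathcal D(\Delta)$, interpret each letter $c$ as $[c]$, each $\omega_\Gamma$ as $[\langle\Gamma\rangle]$, and $\tau$ as $[\Delta]$. Then (S1) is immediate. Lemma 2.1(2) gives (S3) and the first literal of (S2), and shows that the trace is $I$.

   For the second literal of (S2), suppose $puw\in\Delta$ and $z_Rw\in\Delta$. Then $uw\in I$ and $w\in\langle\Gamma_R\rangle$. Hence $vw\in I$ and $pvw\in\Delta$, as required. Finally, adjoin a new least element. □

### 3.3 An Ackermannian Lower Bound

We force a corner at $\mathrm{Ack}(k)$ by computing this number both forwards and backwards. This device, and the use of a monotonic potential to control it, follow Urquhart (1999) and Schnoebelen (2010).

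Fix $k\ge2$. The system $G_k$ has letters $\alpha,\beta,x_0,\dots,x_k,y_1,\dots,y_{k-1}$ and start monomial $u_0=x_kx_0^k$. For $1\le i\le k+1$, let
$$H_i=\{\alpha,\beta\}\cup\{x_j\mid i\le j\le k\},\qquad H_i^0=H_i\cup\{x_0\}.$$
Each line below stands for two rules, one in each direction. In the last three lines, $1\le i<k$.

| | Rule | Guard |
|---|---|---|
| (R1) | $x_0\leftrightarrow\alpha\beta$ | $H^0_{k+1}$ |
| (R2) | $x_1\leftrightarrow x_0^2$ | $H_1^0$ |
| (R3) | $x_{i+1}\leftrightarrow y_i$ | $H^0_{i+1}$ |
| (R4) | $y_ix_0\leftrightarrow y_ix_i$ | $H_i^0$ |
| (R5) | $y_i\leftrightarrow x_ix_0$ | $H_i$ |

**Lemma 3.3 (Counting Lemma).** Let $N=\mathrm{Ack}(k)$.

1. $u_0\alpha^a\beta^b\leftrightarrow^*\alpha^{N+a}\beta^{N+b}$ for all $a,b$.
2. Some invariant of $G_k$ omits $u_0\alpha\beta$.

*Proof of item 1.* We show by induction on $i$ that
$$x_ix_0^nw\leftrightarrow^*x_0^{A_i(n)}w\qquad(1\le i\le k,\ w\in\langle H_i\rangle).$$
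For $i=1$ this is (R2). For the inductive step, let $w\in\langle H_{i+1}\rangle$. Applying (R3), then (R4) $n$ times, and then (R5) gives
$$x_{i+1}x_0^nw\ \leftrightarrow\ y_ix_0^nw\ \leftrightarrow^*\ y_ix_i^nw\ \leftrightarrow\ x_i^{n+1}x_0w.$$
Now use the induction hypothesis $n+1$ times, in the contexts $x_i^jw\in\langle H_i\rangle$. The exponent of $x_0$ becomes $A_i^{n+1}(1)=A_{i+1}(n)$.

In particular $u_0\alpha^a\beta^b\leftrightarrow^*x_0^N\alpha^a\beta^b$. Applying (R1) $N$ times finishes the proof.

*Proof of item 2.* Call a monomial *legal* if it contains no letter $y_i$, or belongs to $y_i\langle H_i^0\rangle$ for some $i$. Divisors of legal monomials are legal, and both ends of every step are legal. Define a potential on legal monomials by
$$V(\alpha^a\beta^bx_0^{n_0}\cdots x_k^{n_k})=\min(a,b)+A_k^{n_k}\bigl(\cdots A_1^{n_1}(n_0)\cdots\bigr),$$
$$V(y_ix_0^nx_i^mw)=V(x_{i+1}x_0^{n+m}w)\qquad(w\in\langle H_{i+1}\rangle).$$
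For $w\in\langle H_{i+1}\rangle$, the function $F_w(n)=V(x_0^nw)$ is nondecreasing. It satisfies $V(uw)=F_w(V(u))$ for all $u\in\langle x_0,\dots,x_{i+1}\rangle$.

Every step preserves $V$. For (R1), use $V(\alpha^a\beta^bx_0^n)=\min(a,b)+n$. For (R2), use $A_1(n)=n+2$. For (R3) and (R4), use the second defining equation. For (R5),
$$V(y_ix_i^mw)=F_w(A_{i+1}(m))=F_w(A_i^{m+1}(1))=V(x_i^{m+1}x_0w).$$

Deleting a letter never increases $V$. For letters other than $y_i$, this holds because $A_j^m(n)$ is nondecreasing in $m$ and $n$. For $y_i$,
$$V(x_0^nx_i^mw)=F_w(A_i^m(n))\le F_w\bigl(A_i^m(A_{i+1}(n))\bigr)=V(y_ix_0^nx_i^mw).$$

Finally, $V(u_0\alpha^a\beta^b)=N+\min(a,b)$. So the legal monomials of potential at most $N$ form an invariant that omits $u_0\alpha\beta$. □

**Theorem 3.2 (Ackermannian lower bound).** For each $k\ge2$ there is a specification $\Sigma_k$ of length $O(k)$, using only the operations $\circ$ and $\sqcap$ and a single negative literal, such that:

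1. $\Sigma_k$ has a finite stable model.
2. Every model $\mathcal D$, finite or infinite, violates $\Lambda_{\mathrm{Ack}(k)+1}$. Hence its ordering contains the Boolean lattice with $\mathrm{Ack}(k)$ atoms, and $\mathrm{enc}(\mathcal D)\ge\kappa\,\mathrm{Ack}(k)^{1/4}$.

*Proof.* Add the literal $\tau\ntrianglelefteq pu_0\alpha\beta$ to $\Sigma(G_k)$. Item 1 follows from Lemmas 3.3(2) and 3.2(2).

The trace of any model is an invariant that omits $u_0\alpha\beta$. By Lemma 3.3(1), it contains $\alpha^{N+a}\beta^N$ and $\alpha^N\beta^{N+a}$ for all $a$, and it omits $\alpha^{N+1}\beta^{N+1}$. As the trace is a downset, the elements $p,\alpha,\beta,\tau$ form a corner at $N$. Lemma 3.1 and Theorem 3.1 give item 2.

The literals have total length $O(k)$, except for those of the form $\omega_\Gamma\trianglelefteq c$. To shorten these, provide a constant $\omega_\Gamma$ for each set $H_i$ and $H_i^0$. Each of these sets has the form $\Gamma'\cup\{c\}$, where $\Gamma'$ is a smaller one of them or is $\{\alpha\}$. Replace its literals $\omega_\Gamma\trianglelefteq c$ by the single literal $\omega_\Gamma\trianglelefteq\omega_{\Gamma'}\sqcap c$. The new literals imply the old ones, and they hold in the model of Lemma 3.2(2). □

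### 3.4 A Matching Upper Bound

Dickson's lemma gives finite models, but no bound on their size. To obtain a bound, we cut off the information in an arbitrary model at the first degree where nothing new appears. We need the following result of Moreno Socías, quoted from León Sánchez and Ovchinnikov (2016, Proposition 2.3).

- **Length bound.** Let $m,h,\ell\ge1$ and $v_1,\dots,v_\ell\in\mathbb N^m$. Suppose that $v_i$ has coordinate sum $h+i-1$ and that no vector is componentwise below a later one. Then $\ell\le A_m(h-1)-h$.

**Theorem 3.3 (Every consistent specification has an encodable model).** Every consistent specification has a finite model. For all sufficiently large $n$, one of length at most $n$ has a finite model $\mathcal D'$ with $\mathrm{enc}(\mathcal D')\le\mathrm{Ack}(2n+5)$.

*Proof.* Let $\mathcal D$ be a model of $\Sigma$, where $|\Sigma|\le n$. List as $g_1,\dots,g_m$ the distinct values of $\mathbf b$, $\mathbf t$ and the subexpressions of $\Sigma$. Then $m\le n+2$. Take letters $e_1,\dots,e_m$, and let $\mathrm{val}(w)$ be the value of a monomial $w$ under $e_i\mapsto g_i$. Define the downsets
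$$\Delta_j=\{w\mid g_j\trianglelefteq\mathrm{val}(w)\}.$$

*Choosing the degree.* Call $(w,j)$ a *minimal failure* if $w$ is a minimal monomial outside $\Delta_j$. Let $r\ge1$ be least such that no minimal failure has degree $r+1$. It exists by Dickson's lemma.

Choose one minimal failure of each degree $2,\dots,r$. Represent $(w,j)$ in $\mathbb N^{2m}$ by the exponents of $w$ followed by the $j$-th unit vector. These vectors are pairwise incomparable and have coordinate sums $3,\dots,r+1$. The length bound gives
$$r+1\le A_{2m}(2),\tag{2}$$
which also holds if $r=1$.

Let $\Delta'_j\supseteq\Delta_j$ consist of the monomials all of whose divisors of degree at most $r$ lie in $\Delta_j$. The choice of $r$ ensures:

> $(\star)$ If $w\in\Delta'_j$, then all divisors of $w$ of degree at most $r+1$ lie in $\Delta_j$.

Put $\mathcal D'=\mathcal D(\Delta'_1,\dots,\Delta'_m)$. We prove two claims about this domain.

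*Claim 1: $[e_l]\trianglelefteq[X]$ iff $X\subseteq\Delta'_l$.*

The forward implication follows from $(1,l)\in[e_l]$. For the converse, take $x\in\Delta'_l$ and $(w,j)\in[e_l]$. A divisor of $xw$ of degree at most $r$ has the form $x'w'$, where $x'$ divides $x$ and $w'$ divides $w$. We have $g_l\trianglelefteq\mathrm{val}(x')$. Applying $(\star)$ to $e_lw$ gives $g_j\trianglelefteq g_l\circ\mathrm{val}(w')$. So $g_j\trianglelefteq\mathrm{val}(x'w')$. This proves $xw\in\Delta'_j$.

*Claim 2: if $u,v$ have degree at most two and $\mathrm{val}(u)\sqcap\mathrm{val}(v)\trianglelefteq g_l$, then $[u]\sqcap[v]\trianglelefteq[e_l]$.*

Suppose $uw,vw\in\Delta'_j$, and take a divisor of $e_lw$ of degree at most $r$. If it divides $w$, it lies in $\Delta_j$. Otherwise it is $e_lw'$, where $w'$ divides $w$ and has degree at most $r-1$. By $(\star)$, both $uw'$ and $vw'$ lie in $\Delta_j$. Distributivity in $\mathcal D$ gives
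$$g_j\trianglelefteq(\mathrm{val}(u)\sqcap\mathrm{val}(v))\circ\mathrm{val}(w')\trianglelefteq\mathrm{val}(e_lw').$$
Thus $e_lw\in\Delta'_j$.

*The new model.* By Claim 1 and $r\ge1$, we have $[e_l]\trianglelefteq[e_i]$ iff $g_l\trianglelefteq g_i$. The map $g_i\mapsto[e_i]$ also preserves every operation whose result is in the list:

- If $g_l=g_i\circ g_j$, Claim 1 gives $[e_l]\trianglelefteq[e_ie_j]$. Claim 2 with $u=v=e_ie_j$ gives the converse.
- If $g_l=g_i\sqcap g_j$, then $[e_l]=[e_i]\sqcap[e_j]$ by order preservation and Claim 2.
- If $g_l=g_i\sqcup g_j$, then $\Delta_l=\Delta_i\cap\Delta_j$, so $\Delta'_l=\Delta'_i\cap\Delta'_j$. By Claim 1, $[e_l]=[e_i]\sqcup[e_j]$.
- If $g_l=\mathbf t$, Claim 2 with $u=v=1$ gives $[e_l]=[1]$.
- If $g_l=\mathbf b$, then $\Delta'_l$ contains all monomials. By Claim 1, $[e_l]$ is the least element.

Interpret a constant with value $g_i$ as $[e_i]$. By induction on expressions, each literal of $\Sigma$ has the same truth value in $\mathcal D'$ as in $\mathcal D$.

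*Size.* Put $\rho=A_{2n+4}(2)$. By (2) and Lemma 2.1(3), $\mathcal D'$ has at most $2^{\rho^{\rho+1}}$ elements. Finite domains have encodings of cubic size, and $A_4$ grows like a tower of exponentials. So for large $n$,
$$\mathrm{enc}(\mathcal D')\le A_4(\rho)\le A_{2n+4}^2(2)\le A_{2n+5}(2)\le\mathrm{Ack}(2n+5).\qquad\square$$

**Corollary 3.1 (Worst-case encoding size).** There is $\varepsilon>0$ such that, for all sufficiently large $n$,
$$\mathrm{Ack}(\lfloor\varepsilon n\rfloor)\le\mathrm{Enc}(n)\le\mathrm{Ack}(2n+5).$$

*Proof.* For $k\ge4$ we have $\mathrm{Ack}(k)=A_{k-1}(A_k(k-1))\ge2^{\mathrm{Ack}(k-1)}$. Hence $\kappa\,\mathrm{Ack}(k)^{1/4}\ge\mathrm{Ack}(k-1)$ for large $k$. Now apply Theorems 3.2 and 3.3. □

### 3.5 Specifications with Few Constants

The specification $\Sigma_k$ names $\Theta(k)$ values. Joins allow all of them to be defined from two.

**Proposition 3.1 (One constant and two constants).**

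1. There is an absolute constant $C$ such that every consistent specification with one constant has a model with $\mathrm{enc}(\mathcal D)\le C$.
2. For each $k\ge2$ there is a consistent specification with two constants and length $O(k^2)$, using $\circ,\sqcap,\sqcup$, all of whose models satisfy $\mathrm{enc}(\mathcal D)\ge\kappa\,\mathrm{Ack}(k)^{1/4}$.

*Proof of item 1.* In any model, the powers of the constant $c$ form a chain. Together with $\mathbf b$, they are closed under all operations.

If the powers are distinct, this subdomain embeds into the weight domain $\mathcal W=\langle[0,\infty],\ge,\infty,0,+\rangle$, which the report encodes.

Otherwise, let $\ell$ be least with $c^\ell=c^{\ell+1}$. The subdomain embeds into $[0,\ell]$, ordered by $\ge$ and equipped with the operation $\min(y+z,\ell)$, with a new least element adjoined if $c^\ell\ne\mathbf b$. For $\mathsf{qVal}$ use $0\le X\le\ell$ if an element was adjoined, and $0\le X<\ell$ if not. For $\mathsf{qBound}$ use $(X-Y-Z)(\ell-X)\ge0$.

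*Proof of item 2.* Let $c_1,\dots,c_m$ be the constants of $\Sigma_k$. Take two new constants $\xi,\eta$ and replace each $c_i$ by
$$T_i=\xi^i\eta^{m+1-i}\ \sqcup\ \xi^{m+1}\ \sqcup\ \eta^{m+1}.$$
The result has length $O(k^2)$, and each of its models yields a model of $\Sigma_k$ on the same domain. It remains to prove consistency.

Take a finite model $\mathcal D$ of $\Sigma_k$ in which $c_i$ has value $g_i$. Define
$$\gamma(a,b)=\begin{cases}\mathbf t&\text{if }a+b\le m,\\ g_a&\text{if }a+b=m+1\text{ and }1\le a\le m,\\ \mathbf b&\text{otherwise.}\end{cases}$$
For $w\in\langle c_1,\dots,c_m\rangle$, let $\mathrm{val}(w)$ be its value in $\mathcal D$, and put $\mathrm{val}(w\xi^a\eta^b)=\mathrm{val}(w)\circ\gamma(a,b)$. Apply Lemma 2.1 to these downsets:

- $\Delta_d=\{u\mid d\trianglelefteq\mathrm{val}(u)\}$, for each $d\in D$;
- the set $\Delta_\xi$ of monomials without $\xi$;
- the set $\Delta_\eta$ of monomials without $\eta$.

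For a finite nonempty $X\subseteq\langle c_1,\dots,c_m\rangle$, let $\mathrm{val}(X)$ be the meet of its values. Then $(u,d)\in[X]$ iff $d\trianglelefteq\mathrm{val}(X)\circ\mathrm{val}(u)$. Whether $(u,\xi)$ or $(u,\eta)$ lies in $[X]$ does not depend on $X$. So for two such sets, $[X]\trianglelefteq[Y]$ iff $\mathrm{val}(X)\trianglelefteq\mathrm{val}(Y)$. Hence the elements $[c_i]$ satisfy $\Sigma_k$.

We finish by showing that $T_i$ evaluates to $[c_i]$ at $[\xi],[\eta]$. Let $v$ be one of the three monomials in $T_i$. Then $\mathrm{val}(vu)\trianglelefteq g_i\circ\mathrm{val}(u)$ for every $u$: this is immediate if $u$ contains neither $\xi$ nor $\eta$, and otherwise the left side is $\mathbf b$. Also, if $vu$ lacks $\xi$ or $\eta$, so does $c_iu$. Thus $[v]\trianglelefteq[c_i]$.

Conversely, an upper bound $[X]$ of the three elements $[v]$ contains $(1,\xi)$, $(1,\eta)$ and $(1,g_i)$. So every $w\in X$ lies in $\langle c_1,\dots,c_m\rangle$ and satisfies $g_i\trianglelefteq\mathrm{val}(w)$. This gives $[c_i]\trianglelefteq[X]$. □

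### 3.6 Recursive Programs and their Answers

A recursive program can observe infinitely many comparisons. Consider the following SQCLP program and goal, with the identity proximity relation and with $p,\alpha,\beta,\tau\neq\mathbf b$:
$$q(0,0)\xleftarrow{p}\qquad q(\mathsf{suc}(X),Y)\xleftarrow{\alpha}q(X,Y)\qquad q(X,\mathsf{suc}(Y))\xleftarrow{\beta}q(X,Y)$$
$$\text{Goal:}\quad q(X,Y)\sharp W\ \text{ with }\ W\trianglerighteq\tau.$$
By the inference rule **SQDA** of the report, the values derivable for $q(\mathsf{suc}^a(0),\mathsf{suc}^b(0))$ are the non-bottom elements below $p\alpha^a\beta^b$. Accordingly, call $(a,b)$ an *answer* if $\tau\trianglelefteq p\alpha^a\beta^b$.

A model of a specification is *exact* if each of its answers is an answer in all models. By Theorem 3.3, one can decide whether a given pair is an answer in all models. Nevertheless, exact models can be far more expensive to encode.

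**Theorem 3.4 (No computable bound for exact models).** For every computable $f:\mathbb N\to\mathbb N$ there is a specification $\Sigma$, consisting of positive literals over $\circ$ and $\sqcap$, such that:

1. $\Sigma$ has a finite stable exact model in which no constant denotes $\mathbf b$.
2. Every domain $\mathcal D$ with four elements that give the same answers has $\mathrm{enc}(\mathcal D)>f(|\Sigma|)$, whether or not it is a model of $\Sigma$.

*Proof.* We simulate a machine with a budget that increases at each restart, an idea used for lossy counter machines by Mayr (2003).

Take a deterministic two-counter machine with initial state $q_0$ and both counters initially zero. The alphabet consists of its states, a new state $\hat q$, and the set $K=\{c_1,c_2,x,o,\alpha,\beta\}$. The letter $x$ represents available budget and $o$ represents spent budget. The start monomial is $q_0$, and the rules are as follows.

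| Purpose | Rule | Guard |
|---|---|---|
| increment of counter $i$ | $qx\to q'c_i$ | $K$ |
| test of counter $i$, decrement branch | $qxc_i\to q'o^2$ | $K$ |
| test of counter $i$, zero branch | $qx\to q''o$ | $K\setminus\{c_i\}$ |
| timeout in a non-halting machine state $q$ | $q\to\hat q$ | $K\setminus\{x\}$ |
| refund of $c\in\{c_1,c_2,o\}$ | $\hat qc\to\hat qx$ | $K$ |
| restart | $\hat q\to q_0x$ | $\{x,\alpha,\beta\}$ |
| output | $x\to\alpha\beta$ | $\{x,\alpha,\beta\}$ |

Let $\Sigma$ be the specification of this system, and suppose the machine halts after $T$ steps.

For $n<T$, the system can start at $q_0x^n$, simulate $n$ steps, time out, collect its refunds and restart at $q_0x^{n+1}$. Powers of $\alpha$ or $\beta$ can be carried along. So every invariant contains $q_0x^T\alpha^a$, hence its divisor $x^T\alpha^a$, and hence $\alpha^{T+a}\beta^T$. The same holds with $\alpha$ and $\beta$ exchanged. Every pair with $\min(a,b)\le T$ is therefore an answer in all models.

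Define the *weight* of a monomial as its total degree in $c_1,c_2,x,o$ plus the smaller of its degrees in $\alpha$ and $\beta$. A restart adds one to the weight, and all other steps preserve it. Let $w_0,\dots,w_T$ be the simulated run starting at $w_0=q_0x^T$. Let $I$ consist of:

- (i) the monomials in $\langle K\rangle$ of weight at most $T$;
- (ii) the monomials $qw$, where $q$ is any state, including $\hat q$, and $w\in\langle K\rangle$ has weight less than $T$ and is not divisible by $\alpha\beta$;
- (iii) the monomials $w_t\alpha^a$ and $w_t\beta^a$, for $0\le t\le T$ and $a\ge0$.

Deleting a state letter gives a monomial of type (i). Deleting $c_1,c_2,x$ or $o$ from type (iii) gives type (ii). All other deletions preserve the type. So $I$ is a downset.

It is also closed under steps. In type (i), only output steps apply, and they preserve the type. A step from type (ii) stays in type (ii), unless it is a restart that produces $w_0\alpha^a$ or $w_0\beta^a$. In type (iii) with $t<T$, the letter $x$ is present, so only the next simulation step applies. For $t=T$ the state is halting and no step applies.

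Thus $I$ is an invariant, and it contains $\alpha^a\beta^b$ only if $\min(a,b)\le T$. Lemma 3.2(2) gives the required exact model. Any four elements with the same answers form a corner at $T$. By Lemma 3.1 and Theorem 3.1, their domain has $\mathrm{enc}(\mathcal D)\ge\kappa T^{1/4}$.

If item 2 failed for every halting machine, we would always have $T\le(f(|\Sigma|)/\kappa)^4$. Since $\Sigma$ is computable from the machine, this would decide the halting problem for two-counter machines, contrary to Minsky (1967). □

## 4 Conclusions

The expressibility result of the report extends to some model of every consistent finite specification. The necessary and sufficient size of the existential real constraints is $\mathrm{Ack}(\Theta(n))$ in the worst case. By contrast, the report's strict products have encodings of size linear in the number of factors. Three remarks delimit the result.

1. The lower bound uses only the ordering of the model. It therefore also applies to implementations that describe $\trianglelefteq$ by an existential real constraint and treat attenuation by other means.
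2. The lower bound extends to other constraint languages. Suppose that relations defined by constraints of size $s$ have Vapnik–Chervonenkis dimension at most $g(s)$. By (1), a constraint of size $s$ that defines the ordering of a model of $\Sigma_k$ satisfies $g(s)\ge\mathrm{Ack}(k)$.
3. Some restriction on the language is necessary. Enumerate the finite qualification domains effectively. Take the sequences in their product with finitely many entries different from $\mathbf t$, and adjoin a least element. By Theorem 3.3, this computable domain is a model of every consistent specification that does not mention $\mathbf b$. Computable relations are Diophantine (Matiyasevich 1993), so one fixed pair of existential constraints over the *integers*, with addition and multiplication, expresses it. Satisfiability in that language is undecidable.

Two questions remain open. First, our upper bound uses nonlinear real constraints. We do not know whether every consistent specification has a model encoded by linear constraints alone. Second, the semirings of Bistarelli et al. (2001) distribute over joins rather than meets, so Lemma 3.2 does not apply to them. The corresponding encoding size in that framework remains to be determined.
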